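# All Data Scaling Laws for Meta-Learning via a Complexity Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent theory of pre-training gives upper bounds in which the exponent of the downstream error improves with the amount of pre-training data. We ask which dependences on the two sample sizes can hold for the *optimal* error. For regression with a known input distribution and Gaussian noise, we answer this up to logarithmic factors. A function is the minimax cumulative error of some meta-learning problem exactly when it has the obvious monotonicity properties and obeys one further inequality, the *complexity budget*. For power laws, this yields the complete list of possible exponent profiles. The list shows that the more pre-training helps at moderate downstream sizes, the sooner its advantage must end. It also shows that a pre-training sample polynomially smaller than the downstream sample can improve the exponent. We prove a parallel classification for unknown inputs and noise.

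## 1 Introduction

The benefit of pre-training follows regular empirical patterns. Downstream error falls predictably as the pre-training set grows (Mikami et al., 2021), the gain can be expressed as an amount of downstream data (Hernandez et al., 2021), and training from scratch often catches up once that data is plentiful (He et al., 2019).

Most guarantees for meta-learning add a term in the pre-training size $m$ to a term in the downstream size $n$ (Maurer et al., 2016; Du et al., 2021). Fukuchi, Hataya and Matsui (2026a) argued that a data scaling law should instead let $m$ improve the exponent of $n$. They then gave an end-to-end algorithm, complexity minimization, which uses $D$ source domains with $m$ examples each (Fukuchi et al., 2026b). Its error is at most of order

$$(n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}.\tag{1}$$

Eq. (1) is an upper bound for one algorithm, and it leaves open whether the best attainable error can behave in this way. This suggests an inverse question: **which functions of $(m,n)$ are the optimal error of some meta-learning problem?**

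**Our contribution.** We answer this question in the regime $\ln D\lesssim\ln m$ of Fukuchi et al. (2026b).

- We show that the minimax cumulative error $J(m,n)$ satisfies
$$J(m,n)-J(2m,n)\lesssim D_{2m}\,J(m,m),$$
where $D_m$ is the number of domains at size $m$. We then prove the converse: up to logarithms, this and monotonicity are the only constraints (Theorem 2). No power law is assumed.
- We determine all profiles $\beta$ for which the optimal error can be $n^{-\beta(y)+o(1)}$ at $n=m^y$ (Theorem 3). Apart from monotonicity, the only condition is that $\beta$ has returned to the from-scratch exponent $\beta_0$ by
$$y=\frac{\delta+1-\beta(1)}{1-\beta_0},\qquad\text{where } D\approx m^\delta .$$
- We find the exact range of $n$ over which an improved exponent can last (Corollary 4). We also show that the exponent in Eq. (1) can be optimal for $n\le m$, but cannot be optimal for all $n$.

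The appendices contain all proofs.

## 2 Problem Formulation

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on fixed parameters, $a\vee b=\max\{a,b\}$, and $\mathrm{KL}$ for Kullback–Leibler divergence. All maps are assumed jointly measurable.

**Meta-learning problem.** A *domain* is a law $P$ of a pair $(X,Y)$ whose regression function $f_P(X)=\mathbb E[Y|X]$ lies in $[0,1]$. Given $X$, the noise $Y-f_P(X)$ is sub-gaussian with variance proxy $\sigma^2>0$. An *environment* is a set $\mathcal P$ of domains with a distribution $\Pi$ on it. A *problem* $\mathfrak P$ is a collection of environments.

The learner knows $\mathfrak P$ but not the environment. A pre-training sample $Z$ of size $(D,m)$ is obtained by drawing $D$ domains independently from $\Pi$, and $m$ independent examples from each. Size $(0,0)$ means no pre-training.

**Downstream regression problem.** Independently of $Z$, examples arrive i.i.d. from some $P\in\mathcal P$. From $Z$ and the first $j$ examples, the learner builds a $[0,1]$-valued regressor $\hat f_j$. The excess error of a regressor $h$ is $\bar E(h;P)=\|h-f_P\|^2_{L^2(X)}$. For $n\ge1$, define

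$$R(D,m,n)=\inf\sup\ \mathbb E\,\bar E(\hat f_n;P),\qquad J(D,m,n)=1\vee\inf\sup\ \sum_{j=0}^{n-1}\mathbb E\,\bar E(\hat f_j;P).$$

The infima are over learners. The suprema are over environments in $\mathfrak P$ and domains $P\in\mathcal P$.

**Remark (Meaning of $J$).** Fitting $k$ parameters gives error about $k/n$ and cumulative error about $k$, up to logarithms. Thus $J$ counts the parameters that remain to be learned downstream. It is an architecture-free counterpart of the best model complexity minimized by Fukuchi et al. (2026b). Lemma 8 shows that $J/n$ and $R+1/n$ obey the same power laws.

## 3 Complexity Budget

A learner holding a pre-training sample of size $(D,m)$ can imitate one that needs size $(D',m')$. It uses its own downstream algorithm as a generative model, producing a synthetic domain one example at a time and feeding each example back to itself. Doing this $D'$ times defines a distribution over synthetic pre-training samples of size $(D',m')$. It then runs the second learner on every such sample and weights the results by their fit to the real downstream data.

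The price is the divergence between real and synthetic pre-training samples. This is controlled by the first learner's own cumulative error on $D'$ new domains, so it is at most of order $D'J(D,m,m')$. We call this quantity the *complexity budget*.

The budget does not grow with $n$, so a long enough downstream sample makes it negligible. It also shrinks when pre-training succeeds, because source data that is already predictable has little left to teach.

## 4 All Scaling Laws via the Complexity Budget

**Technical assumptions.** Our main setting is the standard regression model.

**Assumption 1 (Known inputs and noise).** In every domain of $\mathfrak P$, $X$ has the same law $\mu$, and the noise is $N(0,\sigma^2)$ and independent of $X$.

We also allow unknown, domain-specific inputs and noise.

**Assumption 2 (Bounded information).** There are a law $P_{\rm ref}$ and $B<\infty$ such that $\mathrm{KL}(P\|P_{\rm ref})\le B$ for every domain $P$ of $\mathfrak P$.

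Assumption 1 implies Assumption 2 with $B=1/(2\sigma^2)$. Some restriction of this kind is needed. Otherwise a source domain could have $Y=\pm s$, with the digits of $s$ spelling out the downstream regression function.

**Theorem 1 (Complexity budget).** *Let $D,m\ge0$ and $D',m',n\ge1$. Under Assumption 1,*

$$J(D,m,n)\le J(D',m',n)+(1+2/\sigma^2)\,D'\,J(D,m,m').$$

*Under Assumption 2, the same holds with last term $(4+2\sigma^2)BD'm'$.*

**Main result.** Fix a nondecreasing sequence of positive integers $D_m$ with $\ln D_m\lesssim\ln(2m)$. Write $J(m,n)=J(D_m,m,n)$, and define $R(m,n)$ likewise. Call $F:\mathbb N^2\to[1,\infty)$ *admissible* if:

- **(i)** $F(m,n)$ is nonincreasing in $m$.
- **(ii)** $F(m,1)=1$, $F(m,n)$ is nondecreasing in $n$, and $F(m,n)/n$ is nonincreasing in $n$.
- **(iii)** For some $A\ge0$ and all $m,n$, we have $F(m,n)-F(2m,n)\le A\,D_{2m}F(m,m)$.

Call $F$ *weakly admissible* if the right side of (iii) is replaced by $A\,D_{2m}\,m$.

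**Theorem 2 (Main theorem).** *Under Assumption 1, $J$ is admissible. Conversely, for every admissible $F$ there are a problem satisfying Assumption 1 and a constant $C$ such that, for all $m,n\ge1$,*

$$J(m,n)\ \ge\ \frac{F(m,n)}{C\ln^2(2n)},\tag{2}$$

$$J\big(\lceil Cm\ln^5(2m)\rceil,\,n\big)\ \le\ C\big(F(m,n)\ln^3(2n)+\ln^2(2m)\big).\tag{3}$$

*Both statements also hold with Assumption 2 and weak admissibility.*

A single problem realizes $F$ at all sample sizes. Under Assumption 1, the same proofs apply when the downstream error is averaged over $P\sim\Pi$. The realization therefore does not rely on an atypical target.

**Power laws.** Suppose in addition that $m^\delta\le D_m\le m^{\delta+o(1)}$ for some $\delta\ge0$. A problem *has law* $\beta:(0,\infty)\to[0,1]$ if

$$R(m,n)+1/n=n^{-\beta(y)+o(1)}\quad\text{whenever } m\to\infty\text{ and }\ln n/\ln m\to y.$$

The term $1/n$ identifies all rates that are parametric or faster.

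**Theorem 3 (All power laws).** *A function $\beta$ is the law of some problem satisfying Assumption 1 if and only if:*

- **(a)** *$\beta(y)$ is nonincreasing, with limit $\beta_0$ as $y\to\infty$.*
- **(b)** *$y\beta(y)$ is nondecreasing.*
- **(c)** *$\beta(y)=\beta_0$ whenever $(1-\beta_0)y\ge\kappa$, where $\kappa=\delta+1-\beta(1)$.*

*For Assumption 2, the same holds with $\kappa=\delta+1$. In both cases $R(0,0,n)+1/n=n^{-\beta_0+o(1)}$.*

Under Assumption 1, condition (c) says that the advantage is over once the from-scratch complexity $n^{1-\beta_0}$ reaches $D_mJ(m,m)$. Raising $\beta(1)$ brings this point closer.

**Corollary 4 (Range of an improved exponent).** *Let $\beta_0=2\alpha/(2\alpha+1)$ with $\alpha>0$, and let $\beta^*\in(\beta_0,1]$. Under Assumption 1, a law with from-scratch exponent $\beta_0$ and $\beta(y)\ge\beta^*$ exists if and only if*

$$\beta^*y\ \le\ T:=\max\{\beta_0(1+\delta),\ 2\alpha(1+\delta-\beta^*)\}.$$

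*The law $\beta(s)=\min\{\beta^*,\ \beta_0\vee(T/s)\}$ attains the whole range.*

The first term in $T$ is what $Dm$ examples from the target itself would give. The second term is strictly larger when $\beta^*<\beta_0(1+\delta)$. Source examples can then be worth polynomially more than target examples, although all domains have the same inputs and noise.

We now describe the construction behind Theorem 2.

### 4.1 Environment

Let $F$ be admissible. For integers $a,b\ge0$, put

$$\pi_b=\frac1{8(b+1)^2},\qquad F_{a,b}=\lfloor F(2^a,2^b)\rfloor,\qquad G_a=F(2^a,2^a),\qquad d_a=D_{2^{a+1}},$$

$$K_a=\lceil(A+2)(a+2)d_aG_a\rceil,\qquad r_a=\lceil\log_2K_a\rceil,\qquad \ell_a=\min\{K_a,\lceil2r_aK_a/d_a\rceil\}.$$

Then $\sum_b\pi_b<1/4$, $F_{a,b}\le2^b$, $G_a\le2^a$, and

$$r_a\lesssim a+1,\qquad \ell_a\lesssim(a+1)^2G_a.\tag{4}$$

The input space is a countable disjoint union of the following sets.

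- *Row $b$* has $F_{0,b}$ points, each of mass $\pi_b2^{-b}$. Its points with index in $(F_{a+1,b},F_{a,b}]$ form *segment $(a,b)$*. Its first $\lim_aF_{a,b}$ points lie in no segment and are called *private*.
- *Key $a$* has $\ell_a$ equally likely points, of total mass $\pi_aG_a2^{-a}$.
- *Address $a$* has $r_a$ equally likely points, of the same total mass.

These masses sum to less than $3/4$. One further point, where all regression functions vanish, takes the rest. By (iii), segment $(a,b)$ has at most $Ad_aG_a+1\le K_a$ points. This is the only use of (iii).

An environment is indexed by signals $\theta_a:\mathbb Z/K_a\mathbb Z\to\{0,1\}$, one for each $a\ge0$. Its domains are indexed by shifts $u_a\in\mathbb Z/K_a\mathbb Z$ and by a bit at each private point. Under $\Pi$, these are independent and uniform.

The $t$-th point of key $a$, and the $t$-th point of every segment $(a,b)$, carry the bit $\theta_a(u_a+t)$. Address $a$ carries the binary digits of $u_a$. The regression function at a point equals its bit, and the noise is $N(0,\sigma^2)$.

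The sizes are chosen so that $\theta_a$ becomes learnable at $m\approx2^a$. At that size, only the first $F_{a,b}$ points of row $b$ remain unknown.

### 4.2 Base-learner and Meta-learner

To prove Eq. (3), set $m'=\lceil Cm\ln^5(2m)\rceil$ and $a_1=\lceil\log_2m\rceil$, with $C$ large enough that $m'\ge2m$. For $a<a_1$ we then have $d_a\le D_{m'}$.

For each $a<a_1$, a base-learner in each of the first $d_a$ source domains reads every bit of key $a$ and address $a$ by a likelihood-ratio test. The meta-learner writes each decoded key into an estimate $\hat\theta_a$ at its decoded shift. Gaps and conflicts are resolved by any fixed rule.

### 4.3 Downstream Algorithm

Call the following points *unlearned*: the first $F_{a_1,b}$ points of each row $b$, and all points of key $a$ and address $a$ for $a\ge a_1$. Their *level* is $b$ or $a$, respectively. Put $b_1=\lfloor\log_2n\rfloor$. A *description* is a binary string $\omega$ consisting of:

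1. one bit for each unlearned point of level at most $b_1$;
2. for each $a<a_1$, a shift ($r_a$ bits, read modulo $K_a$) and a flag, followed by a signal ($K_a$ bits) if the flag is set.

The description defines a regressor $h_\omega$. On unlearned points, $h_\omega$ equals the listed bit, or zero if the level exceeds $b_1$. Elsewhere it follows the rule of Section 4.1, with the listed shift and with $\hat\theta_a$ unless another signal is listed.

Descriptions form a complete prefix code. The algorithm aggregates the $h_\omega$ by exponential weights (Lemma 6), with prior $Q(\omega)=2^{-|\omega|}$.

## 5 Examples

**Stronger gains end earlier.** Take $D=m$ and $\beta_0=1/2$, so that pre-training uses $m^2$ examples. The extremal laws of Corollary 4 behave as follows.

| Improved exponent $\beta^*$ | Lasts until | Learning from scratch catches up at |
|---|---|---|
| $0.6$ | $n=m^{7/3}$ | $n=m^{2.8}$ |
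| $0.75$ | $n=m^{5/3}$ | $n=m^{2.5}$ |
| $1$ | $n=m$ | $n=m^{2}$ |

In general $\beta(1)\ge\beta_0$, so under Assumption 1 no law has a gain beyond $n=mD^{2\alpha+1}$. With polylogarithmically many domains, none has a gain beyond $n=m$.

**The exponent in Eq. (1).** Let $\beta^*,\gamma\in(0,1)$ and $\epsilon(t)=c/\ln^\gamma(t\vee t_0)$, where $c>0$ and $t_0$ is so large that $\epsilon\le\beta^*$. The function $n^{1-\beta^*+\epsilon(m)}$ is not even weakly admissible. Indeed, Theorem 1 shows that $J(0,0,n)-J(m,n)$ is bounded in $n$, so the growth exponent at fixed $m$ cannot depend on $m$.

In contrast, $F(m,n)=n^{1-\beta^*+\epsilon(m\vee n)}$ is admissible. Condition (i) is clear, and (ii) holds because the slope of $\ln F$ against $\ln n$ lies in $[0,1]$. The difference in (iii) vanishes for $n\ge2m$, and is otherwise at most $F(m,2m)\le2F(m,m)$. So the exponent in Eq. (1) is realized throughout $n\le m$, in the sense of Theorem 2.

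The obstruction at fixed $m$ also covers guarantees that hold only when pre-training succeeds.

**Proposition 5.** *Under Assumption 2, fix a learner that uses a pre-training sample $Z$ of size $(D,m)$. There is a learner $\tilde f_n$ without pre-training such that, for every environment, every $P\in\mathcal P$, and every event $\mathcal G$ of positive probability determined by $Z$,*

$$\mathbb E\,\bar E(\tilde f_n;P)\le\frac1n\sum_{j<n}\mathbb E[\bar E(\hat f_j;P)\mid\mathcal G]+\frac{(4+2\sigma^2)(BDm+\ln2)}{n\,\mathbb P(\mathcal G)}.$$

Thus, for each fixed $m$, a rate of the form (1) that holds for all $n$ on such an event is also attainable from scratch, with a larger constant.

## 6 Related Work

**Scaling laws for transfer.** The closest works are Fukuchi et al. (2026a, 2026b), which prove upper bounds. Matching minimax rates are known for particular models. These include classification with transfer exponents (Hanneke and Kpotufe, 2019, 2022) and linear regression with power-law spectra (Wu et al., 2026; Shabanzadeh et al., 2026). Hanneke and Kpotufe already observed that a suitably different source can be more informative than the target. Corollary 4 gives the exact extent of this effect for power laws when sources and target share one domain distribution.

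**Shapes of learning curves.** Alon et al. (2024) classify the limiting learning curves of meta-ERM for finite families of VC classes, without a downstream sample size. Hutter (2021) produces many single-task curves from inputs with prescribed frequencies, and our rows use that device. We know of no earlier characterization of the possible joint dependence on $m$ and $n$.

**Information-theoretic tools.** The link between cumulative risk and divergence is classical (Haussler and Opper, 1997; Yang and Barron, 1999). The area under a learning curve has been used to evaluate representations (Voita and Titov, 2020; Whitney et al., 2020). Baxter (1997) and Jeon et al. (2024) decompose Bayesian meta-learning error by the chain rule, which also yields a Bayesian analogue of Theorem 1. Lemma 6 is a standard aggregation bound (Catoni, 2004; Juditsky et al., 2008), reproved in the form we need. Our lower bound is an Assouad-type argument. The main novelty is the converse, that the budget is the only constraint.

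## 7 Conclusion

Monotonicity and the complexity budget determine, up to logarithms, every way in which optimal cumulative downstream error can scale with pre-training data. Pre-training can improve the downstream exponent, but only over a bounded range of $\ln n/\ln m$, and Corollary 4 gives the largest such range.

**Limitations and broader impacts.** The converse ties $D$ to $m$, and we do not classify the case in which they vary independently. Rates faster than $1/n$ are not distinguished. The realizing problems are artificial, and the results ignore computation, so they leave room for computational benefits of pre-training. The work is theoretical, and we see no direct societal risk in it.

## References

- Alon, Y., Hanneke, S., Moran, S., and Shalit, U. (2024). On the ERM principle in meta-learning. arXiv:2411.17898.
- Baxter, J. (1997). A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning*, 28.
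- Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Du, S., Hu, W., Kakade, S., Lee, J., and Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.
- Fukuchi, K., Hataya, R., and Matsui, K. (2026a). Provable target sample complexity improvements as pre-trained models scale. arXiv:2602.04233.
- Fukuchi, K., Hataya, R., and Matsui, K. (2026b). Provable data scaling law for meta learning via complexity minimization. arXiv:2606.02008.
- Hanneke, S., and Kpotufe, S. (2019). On the value of target data in transfer learning. *NeurIPS*.
- Hanneke, S., and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 50.
- Haussler, D., and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25.
- He, K., Girshick, R., and Dollár, P. (2019). Rethinking ImageNet pre-training. *ICCV*.
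- Hernandez, D., Kaplan, J., Henighan, T., and McCandlish, S. (2021). Scaling laws for transfer. arXiv:2102.01293.
- Hutter, M. (2021). Learning curve theory. arXiv:2102.04074.
- Jeon, H. J., Lee, J., Lei, Q., and Van Roy, B. (2024). An information-theoretic analysis of in-context learning. arXiv:2401.15530.
- Juditsky, A., Rigollet, P., and Tsybakov, A. (2008). Learning by mirror averaging. *Annals of Statistics*, 36.
- Maurer, A., Pontil, M., and Romera-Paredes, B. (2016). The benefit of multitask representation learning. *JMLR*, 17.
- Mikami, H., et al. (2021). A scaling law for synthetic-to-real transfer: How much is your pre-training effective? arXiv:2108.11018.
- Shabanzadeh, Y., Wu, D., and Mondelli, M. (2026). Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.
- Voita, E., and Titov, I. (2020). Information-theoretic probing with minimum description length. *EMNLP*.
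- Whitney, W., Song, M. J., Brandfonbrener, D., Altosaar, J., and Cho, K. (2020). Evaluating representations by the complexity of learning low-loss predictors. arXiv:2009.07368.
- Wu, D., Chen, L., Misiakiewicz, T., and Mondelli, M. (2026). When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.
- Yang, Y., and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27.

## A Analyses

We use four lemmas, which are proved in Appendix B.

**Lemma 6 (Aggregation).** *Let $Q$ be a probability measure on indices $\omega$. For $j<n$, let $h_{\omega,j}$ be $[0,1]$-valued regressors computed from the first $j$ downstream examples. There are $[0,1]$-valued regressors $\bar h_j$, computed from the first $j$ examples, such that for every domain $P$ and every probability measure $\nu$,*

$$\sum_{j<n}\mathbb E\,\bar E(\bar h_j;P)\le\int\sum_{j<n}\mathbb E\,\bar E(h_{\omega,j};P)\,\nu(d\omega)+(4+2\sigma^2)\,\mathrm{KL}(\nu\|Q).$$

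**Lemma 7.** *At any fixed pre-training size and for $1\le n\le n'$,*

$$nR(n)\le J(n)\qquad\text{and}\qquad J(n')\le J(n)+(n'-n)R(n).$$

*In particular, $J(n)/n$ is nonincreasing.*

**Lemma 8.** *Put $g(y)=y(1-\beta(y))$. A problem has law $\beta$ if and only if $J(m,n)=m^{g(y)+o(1)}$ whenever $m\to\infty$ and $\ln n/\ln m\to y$. In that case (a) and (b) hold, $\beta$ is continuous, and $g$ is nondecreasing.*

**Lemma 9.** *In Section 4.2, if $C$ is large enough, then $\mathbb P(\hat\theta_a\ne\theta_a)\le3/K_a$ for every $m$, every environment and every $a<a_1$.*

### A.1 The Budget

*Proof of Theorem 1.* Fix $\varepsilon>0$. Let $(\hat f_j)_{j<m'}$ attain $J(D,m,m')$ within $\varepsilon$, and let $(\hat f'_j)_{j<n}$ attain $J(D',m',n)$ within $\varepsilon$.

Given a sample $Z$ of size $(D,m)$, let $q_Z$ be the law of $m'$ examples generated in turn by

$$X_{j+1}\sim\mu,\qquad Y_{j+1}\sim N(\hat f_j(X_{j+1}),\sigma^2).$$

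Here $\hat f_j$ is computed from $Z$ and the first $j$ generated examples. Under Assumption 1, the chain rule gives, for every $P\in\mathcal P$,

$$\mathbb E_Z\,\mathrm{KL}(P^{\otimes m'}\|q_Z)=\frac1{2\sigma^2}\sum_{j<m'}\mathbb E\,\bar E(\hat f_j;P)\le\frac{J(D,m,m')+\varepsilon}{2\sigma^2}.$$

Put $Q_Z=q_Z^{\otimes D'}$. The true law of a sample of size $(D',m')$ is $\nu=\big(\int P^{\otimes m'}\,\Pi(dP)\big)^{\otimes D'}$. By additivity and convexity of KL,

$$\mathbb E_Z\,\mathrm{KL}(\nu\|Q_Z)\le D'\,\frac{J(D,m,m')+\varepsilon}{2\sigma^2}.$$

Conditionally on $Z$, apply Lemma 6 with prior $Q_Z$, where $h_{\omega,j}$ is $\hat f'_j$ run with pre-training sample $\omega$. The resulting learner uses only $Z$ and the downstream examples. With the above $\nu$, the integral in Lemma 6 is at most $J(D',m',n)+\varepsilon$. Average over $Z$, take the supremum over environments and $P$, and let $\varepsilon\to0$.

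Under Assumption 2, use the prior $Q=P_{\rm ref}^{\otimes D'm'}$, for which $\mathrm{KL}(\nu\|Q)\le BD'm'$. ∎

*Proof of Proposition 5.* Let $\nu$ be the law of $Z$, let $Q=P_{\rm ref}^{\otimes Dm}$, and let $p=\mathbb P(\mathcal G)$. Write $\nu_{\mathcal G}$ for the conditional law and $H$ for binary entropy. Then

$$p\,\mathrm{KL}(\nu_{\mathcal G}\|Q)+(1-p)\,\mathrm{KL}(\nu_{\mathcal G^c}\|Q)=\mathrm{KL}(\nu\|Q)+H(p)\le BDm+\ln2,$$

where the second term is absent if $p=1$. Apply Lemma 6 with prior $Q$, with $h_{\omega,j}$ equal to $\hat f_j$ run on $\omega$, and with comparison measure $\nu_{\mathcal G}$. By convexity, $\tilde f_n=n^{-1}\sum_{j<n}\bar h_j$ satisfies the claim. ∎

### A.2 Proof of Theorem 2

**Necessity.** Condition (i) holds because data can be discarded. Condition (ii) follows from the definition of $J$ and Lemma 7. For (iii), apply Theorem 1 with $(D',m')=(D_{2m},2m)$ and use $J(m,2m)\le2J(m,m)$. The second bound of Theorem 1 gives weak admissibility.

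**Lower bound.** Consider the problem of Section 4.1. Draw all entries of all signals as independent fair bits, and draw the downstream domain from $\Pi$. It suffices to bound the resulting average error from below. Put $a_0=\lfloor\log_2m\rfloor$ and $b_1=\lfloor\log_2n\rfloor$.

Fix $a\ge a_0$, so that $m\le2^{a+1}$ and $D_m\le d_a$. Let $\mathcal X_a$ be the union of key $a$ and all segments $(a,b)$. By (ii), $F_{a,b}\le G_a$ for $b\le a$, and $F_{a,b}2^{a-b}\le G_a$ for $b>a$. The expected number of distinct points of $\mathcal X_a$ sampled in one source domain is therefore at most

$$\sum_{x\in\mathcal X_a}\min\{1,2^{a+1}\mu(x)\}\le(a+1)G_a+2G_a\sum_{b>a}\pi_b+2G_a\pi_a\le(a+2)G_a .$$

The shift is uniform and independent of the inputs, so each such point carries a given entry of $\theta_a$ with probability $1/K_a$. Hence that entry occurs in the pre-training sample with probability at most

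$$d_a(a+2)G_a/K_a\le1/2.\tag{5}$$

Group points into *cells*. Each private point is a cell. Cell $(a,t)$ consists of the $t$-th points of key $a$ and of the segments $(a,b)$, where these exist. Keys and segments have length at most $K_a$. So in the downstream domain, the entry $\theta_a(u_a+t)$ occurs only on cell $(a,t)$.

The first $F_{a_0,b_1}$ points of row $b_1$ lie in distinct cells. Each of these cells is private or has $a\ge a_0$, and has mass $w\ge\pi_{b_1}2^{-b_1}\ge\pi_{b_1}/n$.

Fix one such cell, and consider the event that its bit occurs neither in the pre-training sample nor in the first $j$ downstream examples. This event is determined by the shifts and inputs. By Eq. (5) and independence of the downstream inputs, it has probability at least $\frac12(1-w)^j$.

On this event, given all shifts and inputs, the bit is fair and independent of the observed outcomes. The cell then contributes at least $w/4$ to the expected error of $\hat f_j$. Its total contribution is at least

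$$\sum_{j<n}\frac w8(1-w)^j=\frac{1-(1-w)^n}{8}\ge\frac{1-e^{-\pi_{b_1}}}8\ge\frac{\pi_{b_1}}{16}.$$

Finally, $F_{a_0,b_1}\ge F(m,2^{b_1})/2\ge F(m,n)/4$. Thus $J(m,n)\ge\pi_{b_1}F(m,n)/64$, which gives Eq. (2).

**Upper bound.** Fix an environment and a downstream domain $P$. Let $\omega^*$ be the description that lists the true bits and shifts, and that sets flag $a$ and lists $\theta_a$ exactly when $\hat\theta_a\ne\theta_a$. Then $h_{\omega^*}=f_P$ except on unlearned points of level greater than $b_1$.

For a level $k>b_1$ we have $2^k>n$. By (i) and (ii), $F_{a_1,k}2^{-k}\le F(m,n)/n$. If $k\ge a_1$, then also $G_k2^{-k}\le F(m,n)/n$. The unlearned points of level $k$ therefore have mass at most $3\pi_kF(m,n)/n$. Summing over $k$ gives

$$n\,\bar E(h_{\omega^*};P)\le F(m,n).$$

For a level $k\le b_1$, we have $F_{a_1,k}\le F(m,n)$, and $G_k\le F(m,n)$ if $k\ge a_1$. By Eq. (4), the first part of $\omega^*$ has length $\lesssim(b_1+1)^3F(m,n)$. By Lemma 9, the second part has expected length at most

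$$\sum_{a<a_1}(r_a+4)\lesssim\ln^2(2m).$$

Conditionally on the pre-training sample, apply Lemma 6 with $\nu$ the point mass at $\omega^*$, so that $\mathrm{KL}(\nu\|Q)=|\omega^*|\ln2$. Taking expectations gives Eq. (3).

**Weakly admissible $F$.** Make three changes to the construction.

1. Set $G_a=2^a$.
2. On keys and addresses, set the regression function to zero and store the bit in the noise, which is $N(0,\sigma^2)$ for bit 1 and $N(0,\sigma^2/4)$ for bit 0.
3. Add to each $\mathcal P$ a copy of every domain with all key bits set to 1, leaving $\Pi$ unchanged.

Assumption 2 holds with $P_{\rm ref}=\mu\otimes N(0,\sigma^2)$. Weak admissibility bounds the segment lengths by $K_a$. Eqs. (4) and (5) and Lemma 9 hold with the same proofs, since $F(2^a,2^a)\le G_a\le2^a$.

For the lower bound, take the downstream domain to be the added copy of a draw from $\Pi$, and omit key points from the cells. For the upper bound, set $h_\omega=0$ on keys and addresses, and omit these points from the unlearned set. The remaining steps are unchanged. ∎

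### A.3 Power Laws

*Proof of Theorem 3.*

**Necessity.** Lemma 8 gives (a) and (b). For $\lambda>1$, apply Theorem 1 to the sizes $(D_m,m)$ and $(D_{m'},m')$, with $m'=\lceil m^\lambda\rceil$ and $n=\lceil m^s\rceil$. Comparing exponents of $m$ gives

$$g(s)\le\max\{s(1-\beta(s/\lambda)),\ \kappa_\lambda\}.\tag{6}$$

Here $\kappa_\lambda=\lambda\delta+g(\lambda)$ under Assumption 1, and $\kappa_\lambda=\lambda(\delta+1)$ under Assumption 2. In both cases $\kappa_\lambda\to\kappa$ as $\lambda\downarrow1$.

Suppose $g(y)>\kappa$, and choose $\lambda>1$ with $g(y)>\kappa_\lambda$. Since $g$ is nondecreasing, Eq. (6) and (a) give $\beta(s)=\beta(s/\lambda)$ for all $s\ge y$. Taking $s=\lambda y,\lambda^2y,\dots$ shows that $\beta(y)=\beta_0$. We have proved

$$\beta(y)>\beta_0\ \Longrightarrow\ g(y)\le\kappa.\tag{7}$$

Now let $\beta(y)>\beta_0$. Then $\beta_0<1$, so $g$ tends to infinity. By Eq. (7), $y_c=\sup\{s:\beta(s)>\beta_0\}$ is finite. Continuity gives $y<y_c$, $\beta(y_c)=\beta_0$ and $g(y_c)\le\kappa$. Therefore $(1-\beta_0)y<(1-\beta_0)y_c\le\kappa$, which proves (c).

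**From-scratch exponent.** Take $m=\lceil n^{1/y}\rceil$. By Lemma 7 and the second bound of Theorem 1,

$$R(m,n)\le R(0,0,n)\le\frac{J(m,n)+O(D_mm)}{n}.$$

So $R(0,0,n)+1/n$ lies between $n^{-\beta(y)+o(1)}$ and $n^{-\min\{\beta(y),\,1-(1+\delta)/y\}+o(1)}$. Let $y\to\infty$.

**Sufficiency.** If $\beta_0=1$, then $\beta\equiv1$, and a problem with a single domain has this law. Otherwise put $y^*=\kappa/(1-\beta_0)$. This is positive, since $\kappa=0$ would force both $\beta(1)=1$ and, by (c), $\beta(1)=\beta_0$.

For $m\ge2$ and real $n>1$, define

$$F(m,n)=n^{1-\beta(\ln n/\ln m)},$$

and set $F(m,1)=1$ and $F(1,n)=F(2,n)$. Condition (i) follows from (a). At $n=m^y$ we have $F=m^{g(y)}$ and $F/n=m^{-y\beta(y)}$, so (ii) follows from (a) and (b).

For (iii), we may assume $m\ge2$. If $n\ge(2m)^{y^*}$, then $F(m,n)=F(2m,n)$ by (c). Otherwise, using (c) again,

$$F(m,n)\le F\big(m,(2m)^{y^*}\big)=(2m)^\kappa .$$

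The right side is at most $2^\kappa D_{2m}F(m,m)$ when $\kappa=\delta+1-\beta(1)$, and at most $2^\kappa D_{2m}m$ when $\kappa=\delta+1$. Hence Theorem 2 applies.

Use Eq. (2) at $m$, and Eq. (3) at $\lfloor m/(C\ln^5(2m))\rfloor=m^{1-o(1)}$ together with monotonicity in $m$. Since (a) and (b) make $\beta$ continuous, we obtain $J(m,n)=m^{g(y)+o(1)}$. Lemma 8 completes the proof. ∎

*Proof of Corollary 4.* Let $\beta$ be a law with $\beta(y)\ge\beta^*$, and put $y^*=\kappa/(1-\beta_0)$. By (c), $y<y^*$. Also $y^*\ge1$, since otherwise $\beta(1)=\beta_0$, and then $y^*=1+\delta/(1-\beta_0)\ge1$. By (b) and (c),

$$s\beta(s)\le\beta_0y^*=2\alpha\big(1+\delta-\beta(1)\big)\qquad\text{for }s\le y^*.\tag{8}$$

If $y\ge1$, then $\beta(1)\ge\beta^*$, and Eq. (8) at $s=y$ gives $\beta^*y\le2\alpha(1+\delta-\beta^*)$. If $y<1$, then Eq. (8) at $s=1$ gives $\beta(1)\le\beta_0(1+\delta)$, and (b) gives $\beta^*y\le\beta(1)$. In both cases $\beta^*y\le T$.

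Conversely, the stated function satisfies (a) and (b). It equals $\beta^*$ for $s\le T/\beta^*$, and $\beta_0$ for $s\ge T/\beta_0$. So (c) holds provided that

$$T\le2\alpha\big(1+\delta-\beta(1)\big).$$

If $T=2\alpha(1+\delta-\beta^*)$, this follows from $\beta(1)\le\beta^*$. If $T=\beta_0(1+\delta)$, it follows from $\beta(1)\le T$ and $2\alpha(1+\delta-T)=T$. ∎

## B Proofs of Analyses

*Proof of Lemma 6.* Put $\eta=1/(4+2\sigma^2)$ and

$$L_j(\omega)=\sum_{i<j}\big(Y_{i+1}-h_{\omega,i}(X_{i+1})\big)^2,\qquad W_j=\int e^{-\eta L_j}\,dQ.$$

Let $Q_j$ have density $e^{-\eta L_j}/W_j$ with respect to $Q$, and set $\bar h_j=\int h_{\omega,j}\,Q_j(d\omega)$.

Condition on the first $j$ examples and on $X=X_{j+1}$. Write $Y=Y_{j+1}$, $\xi=Y-f_P(X)$, $s=h_{\omega,j}(X)-\bar h_j(X)$ and $t=\bar h_j(X)-f_P(X)$. Then

$$(Y-h_{\omega,j}(X))^2-(Y-\bar h_j(X))^2=s^2+2st-2s\xi.$$

Put $z=-2\eta st$, so that $|z|\le1/2$ and $z^2\le4\eta^2s^2$. Sub-gaussianity and the identity $1-2\eta\sigma^2=4\eta$ give

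$$\mathbb E\,e^{-\eta(s^2+2st-2s\xi)}\le e^{z-4\eta^2s^2}\le e^{z-z^2}\le1+z .$$

Since $\int z\,dQ_j=0$, integrating over $Q_j$ yields

$$\mathbb E\Big[\frac{W_{j+1}}{W_j}\,e^{\eta(Y-\bar h_j(X))^2}\Big]\le1.$$

Apply Jensen's inequality, sum over $j$, and use the Donsker–Varadhan inequality:

$$\eta\sum_{j<n}\mathbb E\big(Y_{j+1}-\bar h_j(X_{j+1})\big)^2\le-\mathbb E\ln W_n\le\eta\int\mathbb E L_n\,d\nu+\mathrm{KL}(\nu\|Q).$$

Divide by $\eta$ and subtract $n\,\mathbb E\xi^2$ from both sides. ∎

*Proof of Lemma 7.* For the first inequality, average $\hat f_0,\dots,\hat f_{n-1}$ and use convexity. For the second, use a nearly optimal learner for $J(n)$ during the first $n$ rounds. In all later rounds, use a nearly optimal learner for $R(n)$ on the first $n$ examples. Together the two inequalities give $J(n')\le J(n)\,n'/n$. ∎

*Proof of Lemma 8.* Both $R+1/n$ and $J/n$ are nonincreasing in $m$ and in $n$. Suppose either one equals $n^{-\beta(y)+o(1)}$ in the stated limits, and let $y<y'$. Comparing $m=\lceil n^{1/y}\rceil$ with $m=\lceil n^{1/y'}\rceil$ gives (a). Comparing $n=\lceil m^y\rceil$ with $n=\lceil m^{y'}\rceil$ gives (b). Thus

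$$(y/y')\,\beta(y)\le\beta(y')\le\beta(y),$$

so $\beta$ is continuous. Also $g(y')\ge(y'/y)\,g(y)\ge g(y)$. Below we suppress the argument $m$.

Suppose the problem has law $\beta$. Then $J(n)\ge(1+nR(n))/2=m^{g(y)+o(1)}$. For the upper bound, fix an integer $K$ and put $n_k=\lceil n^{k/K}\rceil$. Lemma 7 and the monotonicity of $g$ give

$$J(n)\le n_1+\sum_{k=1}^{K-1}n_{k+1}R(n_k)\le m^{g(y)+y/K+o(1)}.$$

Let $K\to\infty$.

Conversely, suppose $J=m^{g(y)+o(1)}$ in the stated limits. Then $R(n)+1/n\le2J(n)/n$ gives the upper bound. The lower bound is trivial if $\beta(y)=1$. Otherwise, put $n'=\lceil n^{1+\varepsilon}\rceil$. Since $g((1+\varepsilon)y)\ge(1+\varepsilon)g(y)>g(y)$, eventually $J(n')\ge2J(n)$. Lemma 7 then gives

$$R(n)\ge J(n)/n'=n^{-\beta(y)-\varepsilon+o(1)}.$$

Let $\varepsilon\to0$. ∎

*Proof of Lemma 9.* Let $\rho<1$ be the Bhattacharyya coefficient of the two outcome laws that encode a bit. A likelihood-ratio test on $N$ outcomes errs with probability at most $\rho^N$. At a point of mass $w$, $N$ is binomial with parameters $(m',w)$. The bit is therefore misread with probability at most

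$$\big(1-(1-\rho)w\big)^{m'}\le e^{-(1-\rho)m'w}.$$

By Eq. (4), the points of key $a$ and address $a$ have mass $w\gtrsim2^{-a}(a+1)^{-4}$. For $a<a_1$ we have $2^a\le m$, so $m'w\gtrsim C(a+1)$. Since $\ln K_a\lesssim a+1$, a large $C$ makes each misreading probability at most $K_a^{-3}$. There are $d_a(\ell_a+r_a)\le2K_a^2$ readings, so all are correct except with probability $2/K_a$.

It remains to check that the $d_a$ keys together contain every entry of $\theta_a$. This is certain if $\ell_a=K_a$. Otherwise a given entry is missed with probability

$$(1-\ell_a/K_a)^{d_a}\le e^{-2r_a}\le K_a^{-2},$$

so some entry is missed with probability at most $1/K_a$. If every reading is correct and no entry is missed, then $\hat\theta_a=\theta_a$. ∎
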